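# Definite Inductive Inference with a Prescribed Probability of Success

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mukouchi showed that an indexed family can be inferred with a single guess exactly when its definite finite tell-tales are uniformly computable. We extend this theorem to machines whose guess has to be correct only with probability $p$. Weighted tell-tales give a necessary and sufficient condition for every recursive $p$ and every indexed hypothesis space, both for positive and for complete data. For $p>2/3$ the condition reduces to Mukouchi's. If the family is its own hypothesis space, any two probabilities in $(0,2/3]$ differ in power. For positive data, any two probabilities in $(0,4/15]$ differ in power even if the hypothesis space may be chosen freely. Thus Ambainis's well-ordering theorem, which holds for complete data, fails for positive data.

## 1. Introduction

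An inference machine receives examples of an unknown rule and tries to name the rule. Under identification in the limit, due to Gold[7], it may withdraw its guesses finitely often. Under definite inference, also called finite identification, its first guess is final.

Angluin[4] characterized the indexed families inferable in the limit from positive data by means of finite tell-tales. Mukouchi[13] characterized definite inference by means of definite finite tell-tales; see also Lange&Zeugmann[10]. His theorem was extended to a bounded number of mind changes by Mukouchi[14], for families with decidable equivalence, and by Lange&Zeugmann[11] in general. Recently Charikar, Pabbaraju&Tewari[5] gave a tell-tale condition for identification in the limit by lists.

Another way to relax definite inference is to keep the single guess and accept a known risk. Freivalds[6] began this study for recursive functions, and showed that coin tosses help exactly when the required probability of success is at most $2/3$. Jain&Sharma[8] treated the corresponding question for teams inferring languages. For functions, with guesses restricted to total programs, Ambainis[1] proved that the probabilities at which the power changes are well-ordered in decreasing order. For indexed families, Meyer[12] studied probabilistic inference in the limit under monotonicity constraints, and found dense hierarchies for restricted hypothesis spaces. See Ambainis[2] for a survey. To our knowledge, no tell-tale characterization of probabilistic definite inference has been given.

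In this paper we give one, and we show how it depends on the probability. Section 2 fixes the definitions. Section 3 proves the characterization for positive data and recovers Mukouchi's condition from it. Section 4 treats complete data, and determines the whole probability hierarchy in the setting of [13], where a guess is an index of the given family. Section 5 allows arbitrary indexed hypothesis spaces, and shows that positive data still give a continuum of distinct levels.

## 2. Preliminaries

Let $U$ be a recursively enumerable (r.e.) universal set. A *rule* is a nonempty subset of $U$. A sequence $H=H_1,H_2,\dots$ of subsets of $U$ is an *indexed family* iff "$x\in H_j$" is decidable uniformly in $x$ and $j$. Throughout, the *class* $C=R_1,R_2,\dots$ is an indexed family of rules, and a *hypothesis space* is any indexed family $H$. We also use tuples of numbers as indices.

A *positive presentation* of $R$ is an infinite sequence whose set of terms is $R$. A *complete presentation* of $R$ is a positive presentation of
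$$\hat R=\{(x,1)\mid x\in R\}\cup\{(x,0)\mid x\in U-R\}.$$
A *probabilistic definite inference machine* is an effective procedure that reads data, tosses a fair coin, and outputs at most one index. In one step it reads at most one datum and tosses the coin at most once.

**Definition 2.1.** *Let $0<p\le1$. A class $C$ is $p$-inferable from positive (complete) data with respect to $H$ iff some such machine, on every positive (complete) presentation of every $R$ in $C$, outputs with probability at least $p$ an index $j$ with $H_j=R$.*

Definite inferability in [13] is the case where $H=C$ and the machine uses no coin.

**Definition 2.2.** *A stake is a finitely supported function $w$ from indices to nonnegative rationals whose total $|w|=\sum_jw(j)$ is at most $1$.*

Stakes and finite sets are always given explicitly, and stakes are ordered pointwise. For any summable nonnegative function $w$ on indices, we write $w(I)=\sum_{j\in I}w(j)$ and
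$$w[R]=w(\{j\mid H_j=R\}),\qquad w[X\mid K]=w(\{j\mid H_j\cap K=X\}).$$
For a stake $w$ and finite sets $X\subseteq K$, the number $w[X\mid K]$ is computable. In general $w[R]$ is not.

## 3. Probabilistic definite inference from positive data

We start from the deterministic result.

**Definition 3.1.** (Mukouchi[13]) *A definite finite tell-tale of $R_i$ is a finite subset of $R_i$ that is contained in no rule of $C$ different from $R_i$.*

**Theorem 3.1.** (Mukouchi[13]) *Definite inferability of $C$ from positive data is equivalent to the existence of an algorithm that computes, from $i$, a definite finite tell-tale of $R_i$.*

A definite finite tell-tale is evidence on which everything can be staked on one index. We now pair a finite set with a partial stake, and require that the stake can still be completed for every rule containing the set.

**Definition 3.2.** *A $p$-system of weighted tell-tales for $C$ over $H$, or $p$-system, is a set $\Sigma$ of pairs $(T,w)$, with $T\subseteq U$ finite and $w$ a stake, such that*

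*(1) $(\emptyset,0)\in\Sigma$, and*

*(2) if $(T,w)\in\Sigma$, $R$ is a rule of $C$ containing $T$, and $q<p$, then some $(T',w')\in\Sigma$ satisfies $T'\subseteq R$, $w'\ge w$ and $w'[R]>q$.*

**Theorem 3.2.** *Let $p\in(0,1]$ be a recursive real. A class $C$ is $p$-inferable from positive data with respect to $H$ if and only if there is an r.e. $p$-system for $C$ over $H$. The 'only if' part holds for every real $p\in(0,1]$.*

**Proof:** (i) The 'only if' part. Take a machine as in Definition 2.1. For a finite sequence $\tau$ of length $n$, let $T_\tau$ be its set of terms. Let $w_\tau(j)$ be the probability that the machine outputs $j$ within $n$ steps on an input beginning with $\tau$. Then $w_\tau$ is a stake computable from $\tau$. So the set $\Sigma$ of all pairs $(T_\tau,w_\tau)$ is r.e., and the empty sequence gives (1).

If $T_\tau\subseteq R$, extend $\tau$ to a positive presentation of $R$. Along its initial segments $\tau'$ the stakes $w_{\tau'}$ are nondecreasing, and $w_{\tau'}[R]$ tends to the probability of success. This gives (2).

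(ii) The 'if' part. Let $\Sigma$ be an r.e. $p$-system, and let $q_1<q_2<\cdots$ be a recursive sequence of rationals converging to $p$. Let $U_k$ consist of the first $k$ terms of an effective enumeration of $U$. We regard the coin tosses as the binary digits of a uniformly distributed $\xi\in[0,1]$.

```
procedure PIM;
begin
    D := ∅;  w_0 := 0;
    for k := 1 to ∞ do begin
        repeat
            add the next datum to D, and enumerate Σ for one more step
        until some pair (T,w) enumerated so far satisfies
              T ⊆ D,  w ≥ w_{k-1}  and  w[D ∩ U_k | U_k] > q_k;
        w_k := w;
        cut the interval from |w_{k-1}| to |w_k| into pieces of
            lengths w_k(j) - w_{k-1}(j), and label them by the j's;
        toss the k-th digit of ξ;
        if the digits tossed so far place ξ inside a labelled piece
            then output its label and stop
    end
end.
```

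Feed a positive presentation of a rule $R$ of $C$, and ignore the stop instruction for the moment. The stakes $w_k$ do not depend on the coin.

(1) Every repeat loop terminates. The previously chosen pair, initially $(\emptyset,0)$, has its set inside $R$. So some $(T',w')\in\Sigma$ has $T'\subseteq R$, $w'\ge w_{k-1}$ and $w'[R]>q_k$. This pair passes the test once it has been enumerated and $D$ contains $T'\cup(R\cap U_k)$.

(2) The guess is correct with probability at least $p$. Put $w_\infty(j)=\lim_kw_k(j)$. The pieces labelled $j$ have total length $w_\infty(j)$, and the endpoints of all pieces form a null set. Hence $j$ is output with probability $w_\infty(j)$.

Fix $n$. For all large $k\ge n$, the $k$-th loop ends with $D\cap U_n=R\cap U_n$, and then
$$w_\infty[R\cap U_n\mid U_n]\ \ge\ w_k[D\cap U_k\mid U_k]\ >\ q_k .$$
So the left side is at least $p$. As $n$ grows, the sets $\{j\mid H_j\cap U_n=R\cap U_n\}$ decrease to $\{j\mid H_j=R\}$. Since $w_\infty$ is summable, $w_\infty[R]\ge p$. ∎

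In particular, for every $C$ and $H$, the supremum of the attainable probabilities equals the supremum of the $p$ for which an r.e. $p$-system exists.

Above $2/3$ the weights can be discarded. The majority argument used for this is that of Freivalds[6].

**Corollary 3.3.** *Let $p>2/3$. A class $C$ is $p$-inferable from positive data with respect to some $H$ if and only if definite finite tell-tales of its rules are uniformly computable. In that case $H=C$ will do.*

**Proof:** Suppose tell-tales $S_i$ are uniformly computable. Pair $S_i$ with the stake that puts $1$ on $i$. Together with $(\emptyset,0)$, these pairs form an r.e. $1$-system over $C$.

Conversely, let $\Sigma$ be an r.e. $p$-system. Given $i$, search for $(T,w)\in\Sigma$ with $T\subseteq R_i$ and $|w|>2/3$. Such a pair exists by Definition 3.2. For every rule $R\supseteq T$ of $C$, condition (2) gives $w[R]+1-|w|>2/3$. Hence $w[R]>|w|-1/3>|w|/2$. Only one rule can satisfy this, so $T$ is a definite finite tell-tale of $R_i$. ∎

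**Corollary 3.4.** *Let $C$ be $p$-inferable from positive data with respect to $H$.*

*(1) If $C$ contains a strictly increasing chain of $n$ rules, then $p\le1/n$.*

*(2) If "$H_i=H_j$" is decidable and $p>1/(n+1)$, then $C$ is $1/n$-inferable from positive data with respect to $H$.*

**Proof:** Take an r.e. $p$-system. For (1), apply Definition 3.2(2) to the rules of the chain in increasing order. For each $q<p$ this yields a stake of total greater than $nq$.

For (2), replace each stake $w$ by the stake that puts $1/n$ on the least index of each set $R$ with $w[R]>1/(n+1)$. There are at most $n$ such sets. The replacement is computable and preserves order, so it yields an r.e. $1/n$-system. ∎

**Example 3.1.** *Let $C=H$ consist of the nonempty sets of at most $n$ natural numbers, indexed by explicit lists. Take $(\emptyset,0)$ and all $(T,w)$ with $T$ in $C$, $w[T]\ge1/n$ and $|w|\le|T|/n$. This is an r.e. $1/n$-system, since for $R\supsetneq T$ we can add $1/n$ on an index of $R$. By Corollary 3.4, the best probability for $C$ is exactly $1/n$.*

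## 4. Probabilistic definite inference from complete data

Put $\hat C=\hat R_1,\hat R_2,\dots$ and $\hat H=\hat H_1,\hat H_2,\dots$. Applying Theorem 3.2 to these families gives the following.

**Theorem 4.1.** *Let $p\in(0,1]$ be a recursive real. A class $C$ is $p$-inferable from complete data with respect to $H$ if and only if there is an r.e. $p$-system for $\hat C$ over $\hat H$. The 'only if' part holds for every real $p\in(0,1]$.*

A definite finite tell-tale of $\hat R_i$ is what [13] calls a pair of definite finite tell-tales of $R_i$. So for $p>2/3$, Corollary 3.3 and its proof give Mukouchi's condition for complete data. Note also that a machine for positive data can be run on complete data, by passing it the positive examples with repetitions.

We now show that, from $2/3$ downward, the weights cannot be rounded at all.

**Theorem 4.2.** *For every rational $p\in(0,2/3]$ there is a class $C$ of finite rules which, with respect to $C$, is $p$-inferable from positive data but is not $p'$-inferable from complete data for any $p'>p$.*

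**Proof:** Put $m=\lfloor1/p\rfloor$, and define $\beta$ by $p(1+m(1-\beta))=1$. Then $\beta$ is rational and $0<\beta\le1/2$. Choose $L\ge1$ such that $\beta^kL$ is an integer for $0\le k\le m$. Let $U=\mathbb N^3$, and let $\Sigma_0,\Sigma_1,\dots$ effectively list the r.e. sets of pairs $(T,w)$ with $T\subseteq U\times\{0,1\}$ finite and $w$ a stake.

For each $e$ we build, in stages, the rules with indices in $I_0=\{e\}\times\{1,\dots,L\}$. At stage $0$ they all equal $A_0=\{(e,0,0)\}$. Put $(T_{-1},w_{-1})=(\emptyset,0)$.

In round $k=0,\dots,m$, all rules with indices in $I_k$ currently equal $A_k$. We search, one step per stage, for $(T_k,w_k)\in\Sigma_e$ with
$$T_k\subseteq\hat A_k,\qquad w_k\ge w_{k-1},\qquad w_k(I_k)>p .$$
Suppose such a pair is found and $k<m$. Let $I_{k+1}$ consist of $\beta|I_k|$ indices of $I_k$ of least $w_k$-weight. Wait for a new stage $t>0$ such that $T_k$ does not mention $(e,t,1)$. At that stage, extend the rules indexed by $I_{k+1}$ to $A_{k+1}=A_k\cup\{(e,t,1)\}$, and those indexed by $I_k-I_{k+1}$ to $B_k=A_k\cup\{(e,t,2)\}$. Then start round $k+1$. Note that $T_k\subseteq\hat A_{k+1}$.

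Membership of $(e,t,i)$ is settled at stage $t$, so we obtain an indexed family $C$. If $l$ is the last round started for $e$, the rules built for $e$ are $B_0,\dots,B_{l-1},A_l$.

(i) Probability $p$ is attained. For $j\in I_0$ let $v_k(j)=p/|I_h|$, where $h\le k$ is largest with $j\in I_h$, and let $v_k$ vanish outside $I_0$. Then
$$v_k\le v_{k+1},\qquad v_k(I_k)=p,\qquad |v_k|=p(1+k(1-\beta))\le1 .$$
When $B_k$ is created, obtain $v_k^+$ from $v_k$ by adding $\beta p$ on one index in $I_k-I_{k+1}$. Then $v_k^+[B_k]=p$, and $|v_k^+|\le|v_{k+1}|$ because $\beta\le1-\beta$.

Enumerate $(\emptyset,0)$ and, for every $e$, all pairs $(A_k,v_k)$ and $(B_k,v_k^+)$ as they arise. The only rule containing $B_k$ is $B_k$. The rules containing $A_k$ are $A_l$ and the $B_h$ with $k\le h<l$, and for these we can use $(A_l,v_l)$ and $(B_h,v_h^+)$. So we have an r.e. $p$-system, and Theorem 3.2 applies.

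(ii) No $p'>p$ is attained. Otherwise some $\Sigma_e$ is a $p'$-system for $\hat C$ over $\hat C$. If the search in round $k$ for this $e$ never ended, $A_k$ would be a rule with index set exactly $I_k$. Definition 3.2(2), applied to $(T_{k-1},w_{k-1})$, would then supply the pair sought. So all searches end, and
$$|w_m|\ \ge\ \sum_{k<m}w_k(I_k-I_{k+1})+w_m(I_m)\ >\ m(1-\beta)p+p=1 .$$
This is impossible for a stake. ∎

Together with Corollary 3.3, this determines the hierarchy in the setting of [13].

**Corollary 4.3.** *Let $0<p<q\le1$, and let each class be its own hypothesis space. For either kind of data, $p$-inferability and $q$-inferability coincide if and only if $p>2/3$.*

## 5. Probabilistic definite inference with an arbitrary hypothesis space

In the last proof the machine was forced to use our indexing. We now let it choose $H$. Call $p$ a *threshold* iff some class is $p$-inferable with respect to some hypothesis space, but is not $p'$-inferable for any $p'>p$ with respect to any hypothesis space.

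For complete data, this is inference of characteristic functions by machines that output only total programs, known as PFIN. Indeed, the possible outputs of such a machine form an r.e. set of total programs, and hence give a hypothesis space. Ambainis[1] proved that the thresholds of PFIN contain no infinite increasing sequence. So the thresholds for complete data contain no such sequence either, and are nowhere dense. Positive data behave differently.

**Theorem 5.1.** *For inference from positive data the following hold.*

*(1) There is a strictly increasing sequence of thresholds converging to $4/11$.*

*(2) If $0<p\le4/15$ and $p<q\le1$, then some class of finite rules is $p$-inferable with respect to some hypothesis space, and is $q$-inferable with respect to none.*

We reduce the theorem to a finite game. Games were used to compare teams of function learners by Ambainis et al.[3].

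The players are the *builder* and the *opponent*. A position has a finite set $K$ of *tokens*, and each player has a rational *mass* in $[0,1]$ on each subset of $K$. The *cost* of a player is the sum of that player's masses. Initially $K=\emptyset$, both players have mass $1$ on $\emptyset$, and $\emptyset$ counts as just demanded. The builder chooses moves of two kinds, and decides when to stop.

- *Split.* The builder adds finitely many new tokens to $K$. He distributes his mass on each old set $X$ among the sets $X\cup Z$, where $Z$ is a possibly empty set of new tokens. Then the opponent does the same with her masses.
- *Demand.* The builder names a set $X\subseteq K$ that properly contains the set last demanded. Both players raise their mass on $X$ to $1$.

The builder must obey the following *exit rule*. If the play continues after a demand of $X$, the next move is a split in which one new token $z$ is declared the *exit* of $X$. The mass he puts on $X\cup\{z\}$ is never moved again. No set containing $z$ is ever demanded, except that $X\cup\{z\}$ may be demanded as the last move. The *exit cost* is the cost he would have if he demanded $X\cup\{z\}$ right after this split.

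**Definition 5.1.** *A rational $b>1$ is critical iff the builder has a computable strategy such that*

*(1) all plays are finite, and only finitely many sequences of his own moves can occur, and*

*(2) in every play, his cost and all exit costs are at most $b$, while the final cost of the opponent is at least $b$.*

**Lemma 5.2.** *If $b$ is critical, then $1/b$ is a threshold for positive data, witnessed by a class of finite rules.*

**Proof:** Put $p=1/b$ and $U=\mathbb N^3$. List effectively all $(\Sigma_e,h_e)$, where $\Sigma_e$ is an r.e. set of pairs of a finite set and a stake, and $h_e(j,x)$ is a partial recursive $0,1$-valued function. We read $h_e$ as the decision procedure of a hypothesis space.

For each $e$ we run one play in stages, with the builder following his strategy. The initial demand is made at stage $0$. The marker $(e,0,0)$ is added to $K$ and to every set of the play. Tokens introduced at stage $t$ have the form $(e,t,i)$. At each stage $t>0$, the builder makes his next move if the previous one has been answered. Otherwise one more step is spent on computing the answer.

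*The opponent.* She keeps a pair $(T,w)$ and a nonnegative rational function $u$ with $pu\le w$. Before she answers the initial demand, $(T,w)=(\emptyset,0)$ and $u=0$. Her mass on $X$ is $u[X\mid K]$, evaluated by $h_e$.

She answers a split by evaluating $h_e$ on the support of $u$ and the new tokens. She answers a demand of $X$ by a dovetailed search for $(T',w')\in\Sigma_e$ with
$$T'\subseteq X,\qquad w'\ge w,\qquad w'[X\mid K]>p .$$
She then raises $u$ on the indices counted in $w'[X\mid K]$, keeping $pu\le w'$, until $u[X\mid K]=1$. Finally she replaces $(T,w)$ by $(T',w')$.

Every completed answer is legal. After each answer $p|u|<|w|\le1$, so her cost stays below $b$. By Definition 5.1, some move of the builder is therefore never answered.

*The class.* The *rule of a demand* $X$ is $X\cup\{z\}$ if an exit $z$ of $X$ is ever introduced, and $X$ otherwise. Let $R_{(e,t)}$ be the rule of the demand made at stage $t$ of play $e$, or that of the initial demand if none is made at stage $t$. Whether $(e,t',i)\in R_{(e,t)}$ is settled by stage $\max\{t,t'\}$. So these rules form an indexed family $C$.

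(i) No $p'>p$ is attained. Otherwise, by Theorem 3.2, there is an $e$ such that $h_e$ is total and $\Sigma_e$ is a $p'$-system for $C$ over the space decided by $h_e$. In play $e$ every split is answered, so the unanswered move is a demand of some $X$. Then $X$ receives no exit and is a rule of $C$. The opponent's current set $T$ lies in $X$, since the demanded sets increase. By Definition 3.2(2) her search succeeds, which is a contradiction.

(ii) Probability $p$ is attained. By Definition 5.1(1), all masses of the builder are multiples of some fixed $1/L$. Represent them by chips of mass $1/L$, which are created at demands and moved at splits. When an exit $z$ of $X$ is introduced, also create enough *spare* chips on $X\cup\{z\}$ to bring the number there to $L$. Spare chips never move and do not count in the play.

Name the chips created at stage $t$ of play $e$ by triples $(e,t,i)$. Let $H_j$ be the last set occupied by chip $j$, or $\emptyset$ if there is no chip $j$. A chip acquires a token only when the chip is created or the token is introduced. Hence $H$ is an indexed family.

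Let $X_0\subsetneq X_1\subsetneq\cdots$ be the demands of a play. Let $v_k$ put $p/L$ on each non-spare chip of that play which exists just after the demand of $X_k$. If $X_k$ receives an exit $z_k$, let $v_k^+$ be $v_k$ plus $p/L$ on each spare chip created for $z_k$. These are stakes, because costs and exit costs are at most $b$. Let $\Sigma$ consist of $(\emptyset,0)$ and all pairs $(X_k,v_k)$ and $(X_k\cup\{z_k\},v_k^+)$ from all plays. This set is r.e.

Let $R$ be the rule of the demand $X_l$. Its *own pair* is $(R,v_l^+)$ if $z_l$ exists, and $(R,v_l)$ otherwise. The stake of this pair gives $R$ weight at least $p$. In the first case this follows from the exit rule, and in the second case no chip moves after the demand.

We check Definition 3.2(2) for $R$. Its own pair serves for $(\emptyset,0)$, and for $(X_k,v_k)$ with $k\le l$. The sets of other plays are not contained in $R$, because of the markers. Two cases remain.

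- Suppose $X_k\subseteq R$ with $k>l$. Then $X_k=X_l\cup\{z_l\}=R$, and this demand is the last move. So $v_k[R]\ge p$ already.
- Suppose $X_k\cup\{z_k\}\subseteq R$. Then $R=X_k\cup\{z_k\}$ by the exit rule. So $v_k^+[R]\ge p$ already.

Thus $\Sigma$ is a $p$-system, and Theorem 3.2 applies. ∎

It remains to construct critical numbers. In describing a split, we leave all unmentioned masses of the builder where they are.

Right after a demand of a set $X$ that contains no exit, the builder can *continue with* a critical number $c$. This means that he plays the strategy for $c$ with new tokens, using $X\cup Z$ in place of each set $Z$. If his cost after the demand is $\gamma$, his later costs and exit costs are at most $\gamma+c-1$. The cost of the opponent grows by at least $c-1$.

The next lemma adapts to our game the two-branch case of a rule of Kummer[9] and Ambainis[1].

**Lemma 5.3.** *The number $3/2$ is critical. If $b_1,b_2\ge3/2$ are critical and $|b_1-b_2|\le1$, then $b=(b_1+b_2+1)/2$ is critical.*

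**Proof:** For $3/2$, split with two tokens, one of them the exit, and put mass $1/2$ on each singleton. Demand a singleton on which the opponent has at most $1/2$, and stop.

For $b$, put $a_i=1+b_i-b$. Then $a_1,a_2\ge0$ and $a_1+a_2=1$. Split with tokens $t_1,t_2$ and an exit, and put $a_i$ on $\{t_i\}$. The exit cost is $2\le b$. For some $i$ the opponent has at most $a_i$ on $\{t_i\}$. Demand this set and continue with $b_i$. Both bounds of Definition 5.1(2) follow from $(2-a_i)+(b_i-1)=b$. ∎

In particular, if $b\ge3/2$ is critical, so is $b+1/2$. Hence $2$ is critical, and so are $9/4=(3/2+2+1)/2$, $11/4$, $13/4$ and $15/4$.

The following lemma is the step specific to positive data. It uses the fact that a guess which is too large is not refuted, and may become useful later. Put $g_k=(5k-3)2^{k-2}$, so that $g_1,g_2,g_3,\ldots=1,7,24,\ldots$. For $k\ge2$ we have
$$g_1+\cdots+g_k=4(1+g_{k-1}),\qquad 2\le\frac{1+g_k}{1+g_{k-1}}\le4. \tag{A}$$
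The identity follows by induction, and it implies the upper bound. The lower bound follows from $g_k-2g_{k-1}=5\cdot2^{k-2}$.

**Lemma 5.4.** *Let $n\ge1$, $a\in\{1/4,1/2\}$ and $\eta=a/(1+g_n)$. Then $b=11/4+\eta$ is critical.*

**Proof:** Put $y_k=\eta g_k$ and $d_k=y_1+\cdots+y_k$, with $d_0=0$. By (A),
$$d_1=\eta,\qquad d_k=4\eta+4y_{k-1}\quad(2\le k\le n),\qquad d_n\le2a\le1. \tag{B}$$

The builder makes up to $n$ consecutive splits, which we call rounds. Write $X_k=\{t_0,\dots,t_k\}$. Round $1$ introduces $t_0,t_1$ and an exit, whose exit cost is $2$. He puts $y_1$ on $X_0$ and $1-d_1$ on $X_1$. Round $k\ge2$ introduces $t_k$. He leaves $y_k$ on $X_{k-1}$ and moves the remaining $1-d_k$ to $X_k$.

Let $1-d'_k$ be the opponent's mass on $X_k$ just after round $k$, and put $d'_0=0$. After round $k$ and all later rounds, her mass on $X_{k-1}$ is at most $d'_k-d'_{k-1}$. The builder leaves the sequence of rounds as soon as one of the following cases applies.

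*Case 1: after round $1$, $d'_1\ge\eta$.* He demands $X_1$ and continues with $11/4$. Both required bounds follow from $(1+\eta)+7/4=b$.

*Case 2: after a round $k\ge2$, $d'_k/4-y'\ge\eta$, where $y'$ is her mass on $Y=X_{k-2}$.* He demands $Y$, which brings his cost to $2-y_{k-1}$ and hers to $2-y'$. He then splits with tokens $s_1,\dots,s_4$, where $s_4$ is the exit. From $Y$ he moves $(1-d_k)/4$ to each $Y\cup\{s_i\}$ with $i=2,3,4$, and the rest to $Y\cup\{s_1\}$. He also moves all his mass on $X_k$ to $X_k\cup\{s_1\}$. Now there are four possible endings.

- In ending $i=2,3,4$, he demands $Y\cup\{s_i\}$ and stops.
- In ending $1$, he demands $Y\cup\{s_1\}$. He then splits with a single token $z$, the exit, and moves the whole mass of that set to $Y\cup\{s_1,z\}$. Finally he demands $X_k\cup\{s_1\}$ and stops.

Endings $2,3,4$ cost him a further $1-(1-d_k)/4$. Ending $1$ costs him a further $3(1-d_k)/4+d_k$, which is the same number. By (B), his final cost is $11/4+d_k/4-y_{k-1}=b$. The exit costs of $s_4$ and $z$ are also at most $b$.

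Let $c_i$ be her mass on $Y\cup\{s_i\}$ after the split with $s_1,\dots,s_4$, so that $\sum_i c_i\le1$. Her final cost is $3-y'-c_i$ in ending $i\ge2$. It is at least $3-y'-c_1+d'_k$ in ending $1$. The average of these four numbers is at least $11/4+d'_k/4-y'\ge b$. He chooses an ending for which the number is largest.

*Case 3: round $n$ is over and neither case has applied.* Put $E_k=d_k-d'_k$. Then $E_0=0$ and $E_1>0$. For $2\le k\le n$, the failure of Case 2 gives $d'_k<4\eta+4(d'_{k-1}-d'_{k-2})$. Subtracting this from (B) gives $E_k>4(E_{k-1}-E_{k-2})$, that is,
$$E_k-2E_{k-1}>2(E_{k-1}-2E_{k-2}).$$
By induction, $E_k>2E_{k-1}\ge0$ for $1\le k\le n$. Therefore her mass on $X_{n-1}$ is at most
$$d'_n-d'_{n-1}=y_n-(E_n-E_{n-1})<y_n .$$
He demands $X_{n-1}$ and continues with $7/4+a$, which is $2$ or $9/4$. Both required bounds follow from $(2-y_n)+(3/4+a)=11/4+\eta$.

The strategy is computable, and only finitely many sequences of the builder's moves occur. ∎

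**Lemma 5.5.** *For every real $x\ge15/4$ and every $\varepsilon>0$, there is a critical number in $(x-\varepsilon,x]$.*

**Proof:** Consider the sequence
$$\frac12,\ \ \frac1{2(1+g_1)},\ \frac1{4(1+g_1)},\ \ \frac1{2(1+g_2)},\ \frac1{4(1+g_2)},\ \dots$$
For each term $\eta$, the number $11/4+\eta$ is critical. By (A), the sequence is nonincreasing, tends to $0$, and has each term at least half the preceding one. So for every $t\in(0,1/2]$ some term lies in $[t,2t]$.

We claim that for all $k\ge0$ and $t\in[0,1/2]$ there is a $u\in[0,t]$ such that $t-u\le2^{-k}$ and $15/4+u$ is critical. If $k=0$ or $t=0$, take $u=0$.

Assume the claim for $k$, and let $t>0$. Choose a term $\eta\in[t,2t]$, and apply the claim to $t'=2t-\eta\in[0,t]$ to obtain $u'$. Since $0\le u'\le\eta\le1/2$, the critical numbers $15/4+u'$ and $11/4+\eta$ differ by at most $1$. By Lemma 5.3, $15/4+u$ is critical for $u=(u'+\eta)/2$. Moreover $t-u=(t'-u')/2$ lies in $[0,2^{-k-1}]$. This proves the claim.

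The claim covers $15/4\le x\le17/4$. Larger $x$ follow by adding multiples of $1/2$. ∎

**Proof of Theorem 5.1:** The critical numbers of Lemma 5.4 with $a=1/4$ decrease strictly to $11/4$. So (1) follows from Lemma 5.2.

For (2), Lemma 5.5 gives a critical $b$ with $1/q<b\le1/p$. The class of Lemma 5.2 is $1/b$-inferable, and hence $p$-inferable. Since $q>1/b$, it is not $q$-inferable with respect to any hypothesis space. ∎

## 6. Discussion

We have characterized definite inference with probability $p$ by r.e. systems of weighted tell-tales. Mukouchi's two conditions are the case $p>2/3$, and Theorem 4.2 shows that they cover no larger range. When equality of hypotheses is decidable, weights that are multiples of $1/n$ suffice, where $n=\lfloor 1/p\rfloor$. Without that assumption, every change of $p$ within $(0,2/3]$ changes the condition.

The two kinds of data have the same hierarchy when the class is its own hypothesis space, but different hierarchies when the space is free. The difference enters in Case 2 of Lemma 5.4. There a machine must commit itself to $Y$ while its earlier guesses for the larger set $X_k$ remain usable. A negative example would separate the two sets at once.

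We have not determined the hierarchy for positive data and free hypothesis spaces between $4/15$ and $2/3$, and we do not claim that the constants $4/11$ and $4/15$ are optimal. The hypothesis space of Lemma 5.2 contains sets outside the class. We leave open whether the thresholds are dense in some interval when the space must enumerate exactly the rules of the class.
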